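# How Much Control Authority Does Tree Search Lose with Few Branches? Sharp Bounds for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral Expansion Tree Search (SETS) replaces the continuous inputs of an $n$-dimensional system by $2n$ branches taken from the controllability Gramian. We determine, up to absolute constants, how good any fixed set of branches can be for a linear system. The *loss* of such a set is the factor by which the convex hull of its endpoints must be enlarged to contain the reachable set. For every linear system with box-constrained inputs that is controllable within one branch, and every $b>n$, the least loss with $b$ branches has order $\max\{1,\sqrt{n/\log(b/n)}\}$. The new cases are the upper bound for $b\le 2n$ and the lower bound for $b-n=o(n)$. The unit-energy branches of SETS lose at least $n/\sqrt2$ on every such system, whereas $2n$ branches built by reweighting, rotating and clipping lose at most $6\sqrt n$ for large $n$. More generally, a symmetric convex body with outer volume ratio $v$ is within Banach–Mazur distance $O(v^2\sqrt n)$ of the cross-polytope. This removes the logarithm from the bound of Davis, Milman and Tomczak-Jaegermann on the distance from a space of cotype 2 to $\ell_\infty^n$.

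## Introduction

A tree-based planner can only return motions that its branches contain. Further simulations improve the search within the tree, but they cannot recover what was discarded when the continuous inputs were replaced by a finite list. A designer therefore needs to know what a list of a given length can achieve.

Rivière, Lathrop and Chung [1] proposed a very short list. Their planner, SETS, expands each node along the positive and negative semi-axes of the controllability ellipsoid. This gives $2n$ branches in state dimension $n$, and they demonstrate the method on several robots. Their analysis bounds the resulting error from above. It does not say whether other branches would do better, or whether fewer would suffice.

In this work, we answer both questions for linear dynamics, the model from which SETS computes its branches. We measure a branch set by the control authority it gives up. For convex rewards collected at the ends of branches, and without state constraints, a tree with loss $\rho$ does at least as well as a continuous planner whose actuators are $\rho$ times weaker. For a suitable linear reward it does no better.

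The number $2n$ is a critical one. With $(2+\varepsilon)n$ points, every symmetric convex body can be approximated with loss $O(\sqrt n/\varepsilon)$ by the method of [2]. With exactly $n$ opposite pairs, the worst loss jumps to $n^{2/3+o(1)}$ [4, 5]. We prove that the reachable sets of box-constrained linear systems never show this jump, and that no body of bounded outer volume ratio does. For those reachable sets we also find the optimal loss with every smaller number of branches.

## Results

The results are theoretical. Formal statements are in Methods, and proofs are in the Supplementary Materials. Unless stated otherwise, the system is linear and controllable within one branch, and it has $m$ box-constrained inputs and branch length $H$.

### Every system pays the same price for a given branching factor

Up to absolute constants, the least possible loss depends only on $n$ and the number of branches (Theorem 1). With $n$ or fewer branches the loss is infinite.

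| Branches | Order of the least loss |
|---|---|
| $n+1$ | $n$ |
| $n+k$, with $1\le k\le n$ | $n/\sqrt k$ |
| $2n$ | $\sqrt n$ |
| $n^a$, with $a>1$ fixed | $\sqrt{n/\log n}$ |
| $e^{\Theta(n)}$ | $1$ |

### Spectral branches miss the optimum by a factor of order at least $\sqrt n$

The loss of SETS lies between $n/\sqrt2$ and $\sqrt{nmH}$ on every system (Theorem 3). Part of this comes from using unit-energy inputs. However, on some systems the loss remains at least $\frac12\sqrt{n(mH-n)}$ even if every mode is stretched to the boundary of the reachable set.

Three changes give the optimal order with the same $2n$ branches (Theorem 2). We reweight the Gramian, replace its eigenvectors by a random orthonormal basis, and scale the inputs up until a small fraction of them saturate.

### Volume controls the loss for other input sets

For a general symmetric convex input set, the reachable set is a symmetric convex body. If its volume is at least $v^{-n}$ times that of an enclosing ellipsoid, then $n$ opposite pairs achieve loss $O(v^2\sqrt n)$ (Theorem 4).

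## Discussion

### Planning with finite branch sets

The error bound in [1] is additive and rests on the Hausdorff distance between the reachable set and the modes. We do not use it. Lemma 3 of [1] bounds that distance by twice the largest singular value of the controllability matrix, and this needs an extra factor for box inputs: for the $1\times N$ matrix of ones, the distance is $N-\sqrt N$.

Later work applies spectral branches to manipulation [8] and studies the dispersion of finite command sets [9]. We know of no earlier lower bound on the loss of spectral branches.

### Approximation by polytopes

Barvinok [2] approximates every symmetric body within a factor $3\sqrt n$ using $8n$ vertices. Our reachable sets are zonotopes, that is, linear images of cubes. For these, Eisenbrand, Rothvoss, Russo and Skorupinski [3] obtain the order $\sqrt{n/\log n}$ with polynomially many points, including a lower bound for every zonotope. Their sampling theorem supplies our upper bound when $b/n$ is large, and we claim no novelty in that range.

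They also clip Gaussian vectors in Lewis coordinates. Our construction clips in the same way, but it must keep a *square* matrix well conditioned, which independent Gaussian vectors do not do.

For $n+k$ vertices, Tikhomirov [7] proved the lower bound of order $n/\sqrt k$ for the Euclidean ball. Theorem 1 proves it for every zonotope and matches it from above.

### Distance to the cross-polytope

The least loss with $n$ opposite pairs is the Banach–Mazur distance to the cross-polytope. Friedland, Naor and Youssef [4] bound it by $O(n^{2/3})$ for all symmetric bodies. Friedland [5] shows that this exponent is optimal, so some dependence on $v$ is necessary in Theorem 4.

Davis, Milman and Tomczak-Jaegermann [6] showed that spaces with bounded cotype 2 constant are within distance $O(\sqrt n\log n)$ of $\ell_\infty^n$. For zonotopes, the best earlier bound known to us is $O(\sqrt{n\log n})$, from a random rotation without clipping.

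Theorem 4 gives the exact order $\sqrt n$ in both cases. Indeed, Bourgain and Milman [17] proved that cotype 2 bounds the volume ratio of a space. By their reverse Santaló inequality, this bounds the outer volume ratio of the dual ball. In particular, every $n$-dimensional subspace of $L_1$ is at distance $\Theta(\sqrt n)$ from $\ell_\infty^n$.

Several ideas in our proofs are borrowed:

- The interpolation in Lemma 1 adapts the Gaussian argument of Maurey and Pisier [12]. The comparison of orthogonal and Gaussian matrices is from [13].
- The position in Lemma 3 is a form of Bobkov's maximal Gaussian measure position [16].
- Completing contact points to a basis goes back to Bourgain and Szarek [15]. The final normalization in Theorem 4 is as in [4].

### Significance

For these systems, no choice of $2n$ fixed branches can improve on the order $\sqrt n$, and a constant loss requires exponentially many branches. The results have three limits.

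First, they concern branch sets fixed before the reward is known. They do not cover branches adapted to the reward or resampled at every node, except that a whole reward-independent tree can be treated as one branch set over the full horizon.

Second, the loss is a worst-case ratio over directions. The worst direction may be weakly controllable or irrelevant to a given task.

Third, the constants are not optimized, and we make no claim of improvement at the dimensions of the experiments in [1].

## Methods

### Problem formulation

A branch is an input sequence $\mathbf u\in[-1,1]^N$, where $N=mH$. It moves the state from $x$ to $F^H(x,\mathbf u)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B$ for the Euclidean unit ball. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The dynamics are $F^H(x,\mathbf u)=\mathsf Ax+\mathcal C\mathbf u$, and the controllability matrix $\mathcal C=[\mathbf c_1,\dots,\mathbf c_N]$ has rank $n$.

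The reachable displacements and their support function are
$$Z=\mathcal C[-1,1]^N,\qquad h(y)=\max_{z\in Z}\langle z,y\rangle=\sum_j|\langle \mathbf c_j,y\rangle|.$$
A branch set $\mathcal B=\{\mathbf u^1,\dots,\mathbf u^b\}$ has endpoints $z_i=\mathcal C\mathbf u^i$. Its **loss** is
$$\rho(\mathcal B)=\inf\{\rho>0: Z\subseteq\rho\operatorname{conv}(z_1,\dots,z_b)\}.$$
Equivalently, it is the least $\rho>0$ with $h(y)\le\rho\max_i\langle z_i,y\rangle$ for all $y$. Let $\rho_b$ be the infimum of the loss over sets of at most $b$ branches.

### Expansion operators

Let $\mathcal C=\sum_{i\le n}\sigma_i\mathbf v_i\mathbf w_i^\top$ be a singular value decomposition. The modes of SETS, as specified in Lemma 3 of [1], have endpoints $\pm\sigma_i\mathbf v_i$ and inputs $\pm\mathbf w_i$. Under Assumption 1, its clipping and feedback steps leave these inputs unchanged.

Our operator uses a different preconditioner, a possibility mentioned in [1]. Zero columns of $\mathcal C$ are discarded.

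**Algorithm 1.**

1. Compute the Lewis weights $\omega_j>0$, defined by
$$M=\sum_j\mathbf c_j\mathbf c_j^\top/\omega_j,\qquad \omega_j^2=\mathbf c_j^\top M^{-1}\mathbf c_j.$$
2. Draw a uniformly random orthogonal matrix $Q$ with columns $q_1,\dots,q_n$.
3. Return the $2n$ branches $\pm\mathbf u^i$, where clip denotes truncation to $[-1,1]$ and
$$\mathbf u^i_j=\operatorname{clip}\Big(\frac{\sqrt n\,\mathbf c_j^\top M^{-1/2}q_i}{4\omega_j}\Big).$$

The weights exist [10], and iterating their defining equation converges geometrically [11].

### Theoretical Results

The first result gives the optimal loss at every branching factor.

**Theorem 1.** *Under Assumption 1, for every $b>n$,*
$$\frac1{44}\max\Big\{1,\sqrt{\frac n{\log(b/n)}}\Big\}\le\rho_b\le C\max\Big\{1,\sqrt{\frac n{\log(b/n)}}\Big\}.$$

The constants do not depend on $N$. The theorem therefore passes to full-dimensional limits of zonotopes, which include ellipsoids and the reachable sets of box-constrained linear systems in continuous time. The main step in the upper bound is the following construction.

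**Theorem 2.** *There is an absolute constant $n_0$ such that, under Assumption 1 and for $n\ge n_0$, Algorithm 1 has loss at most $6\sqrt n$ with probability at least $1-2e^{-cn}$.*

Clipping changes a typical basis vector only slightly. The difficulty is to show that the $n$ changes do not add up along any one direction. We do this by comparing the matrix of changes with a Gaussian matrix.

The next result evaluates the spectral branches.

**Theorem 3.** *Under Assumption 1, the loss of the SETS modes lies in $[n/\sqrt2,\sqrt{nN}]$. For all $N>n\ge2$, there is a system with distinct Gramian eigenvalues on which every branch set with endpoints on the Gramian's axes has loss at least $\frac12\sqrt{n(N-n)}$.*

For an origin-symmetric convex body $K\subset\mathbb R^n$, let $\mathcal E$ be the enclosing ellipsoid of least volume. The **outer volume ratio** of $K$ is $v=(\operatorname{vol}\mathcal E/\operatorname{vol}K)^{1/n}$.

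**Theorem 4.** *Every such $K$ contains points $z_1,\dots,z_n$ with*
$$K\subseteq Cv^2\sqrt n\,\operatorname{conv}(\pm z_1,\dots,\pm z_n).$$
*Any $2n$ points of $K$ have loss at least $\sqrt n/(2ev)$.*

Here an optimal transport map takes the place of clipping, and we do not give an efficient algorithm.

Finally, we relate the loss to value. Consider $d\ge1$ consecutive branches, no state constraints, a discount $\beta\in(0,1)$ per branch, and the return
$$\sum_{t=1}^d\beta^tR(x_t)+\beta^dD(x_d),$$
where $x_t$ is the state after $t$ branches. Let $V_{\mathcal B}$ be the optimal return of the tree, and let $V_s$ be the optimal return with inputs in $[-s,s]^N$.

**Theorem 5.** *(a) Under Assumption 1, let $\mathcal B$ have loss $\rho<\infty$. Then $V_{\mathcal B}\ge V_{1/\rho}$ for all convex $R,D$. There are linear $R,D$ such that, for every $x_0$ and $d$,*
$$V_{\mathcal B}-V_0=(V_1-V_0)/\rho>0.$$

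*(b) For continuous nonlinear dynamics, suppose that for all $x$ and all $\mathbf u\in[-1,1]^N$,*
$$|F^H(x,\mathbf u)-F^H(x,0)-\mathcal C(x)\mathbf u|\le\varepsilon,\qquad|\mathcal C(x)\mathbf u|\le\bar r.$$
*Suppose that the branch set at $x$ has loss at most $\rho$ for $\mathcal C(x)$. Let $\Phi_t$ be the optimal return from stage $t$ onward, including the current reward, with inputs in $[-1/\rho,1/\rho]^N$. If each $\Phi_t$ is $L$-Lipschitz and $\Phi_t+\kappa|\cdot|^2/2$ is convex, with $\kappa\ge0$, then*
$$V_{\mathcal B}\ge V_{1/\rho}-\frac\beta{1-\beta}\Big(2L\varepsilon+\frac{\kappa\bar r^2}2\Big).$$

By Theorems 3 and 5, every system satisfying Assumption 1 has a linear reward on which SETS gains at most a fraction $\sqrt2/n$ of the available improvement over zero input. This holds for any number of simulations.

## Supplementary Materials

### Supplemental Theoretical Analysis

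We prove Theorem 2 first, followed by Theorems 1, 3, 4 and 5. The cited results (U1)–(U6) are stated in the last subsection. We write $s_{\min}$ for the least singular value and $[y_i]$ for the matrix with columns $y_i$.

The loss is invariant under invertible linear maps. For Theorems 1 and 2, we apply $M^{-1/2}$ and put $\theta_j=M^{-1/2}\mathbf c_j/\omega_j$. In these *Lewis coordinates*,
$$Z=\sum_j\omega_j[-\theta_j,\theta_j],\qquad|\theta_j|=1,\qquad\sum_j\omega_j\theta_j\theta_j^\top=I,\qquad\sum_j\omega_j=n.$$
We have $|y|^2=\sum_j\omega_j\langle\theta_j,y\rangle^2\le|y|h(y)$, and Cauchy–Schwarz gives $h(y)\le\sqrt n|y|$. Hence
$$B\subseteq Z\subseteq\sqrt nB.\tag{1}$$

The following lemma is used for both Theorem 2 and Theorem 4.

**Lemma 1.** *Let $2\le2k\le r\le n$, and let $a_1,\dots,a_k\in\mathbb R^r\subseteq\mathbb R^n$ satisfy $\|[a_i]\|\le1$. Let $Q$ be uniform on $O(r)$, and put $x_i=\sqrt rQa_i$. Let $\Delta_i:\mathbb R^n\to\mathbb R^n$ be odd, Lipschitz, and $C^1$ outside finitely many hyperplanes that miss the origin. Suppose that their Jacobians $J_i$ are symmetric with $0\preceq J_i\preceq I$. Put*
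$$\Lambda=\max\Big\{\Big\|\sum_iJ_i(x_i)\Big\|,\ \max_i\operatorname{tr}J_i(x_i)\Big\}.$$
*Then*
$$\mathbb E\|[\Delta_i(x_i)]\|\le8\sqrt{\mathbb E\Lambda}+Cn^{1/4}\log^{3/4}n.$$

*Proof.* Choose a $k$-dimensional subspace $Y\subseteq\mathbb R^r$ containing the $a_i$, and a linear isometry $\iota$ of $Y$ into its complement $Y^\perp\subseteq\mathbb R^r$. Define
$$x_i(t)=\sqrt rQ(a_i\cos t+\iota a_i\sin t).$$
Some orthogonal map sends $a$ to $a\cos t+\iota a\sin t$ and $\iota a$ to $-a\sin t+\iota a\cos t$, for all $a\in Y$. So the joint law of $(x_i(t),x_i'(t))_{i\le k}$ does not depend on $t$.

For $t\in[0,\pi]$, each path meets the exceptional hyperplanes finitely often, and $x_i(\pi)=-x_i$. Therefore $-2\Delta_i(x_i)=\int_0^\pi J_i(x_i(t))x_i'(t)\,dt$. Writing $J_i=J_i(x_i)$, we obtain
$$\mathbb E\|[\Delta_i(x_i)]\|\le\frac\pi2\sqrt r\;\mathbb E\|[J_iQ\iota a_i]\|.\tag{2}$$

Condition on $Q|_Y$, which fixes the $J_i$. Then $Q|_{Y^\perp}=UO$, where $U$ is a fixed isometry and $O$ is uniform on the orthogonal group of $Y^\perp$. Put $p=\dim Y^\perp\ge r/2$.

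Realize $O$ through the polar decomposition $\Gamma=OP$ of a standard Gaussian $p\times p$ matrix. The two factors are independent, and $\mathbb EP=\alpha I$ by symmetry. A uniformly chosen singular value $s$ of $\Gamma$ has
$$\mathbb Es=\alpha,\qquad\mathbb Es^2=p,\qquad\mathbb Es^4=p(2p+1).$$
Hölder's inequality gives $\alpha\ge p/\sqrt{2p+1}\ge\sqrt{r/6}$. Since $\mathbb E[\Gamma\mid O]=\alpha O$, Jensen's inequality gives
$$\sqrt r\,\mathbb E\|[J_iUO\iota a_i]\|\le\sqrt6\,\mathbb E\|[J_iU\Gamma\iota a_i]\|.$$

The Gaussian vector $(U\Gamma\iota a_i)_i$ has covariance $(\langle a_i,a_l\rangle)_{il}\otimes UU^\top\preceq I$. Adding an independent centered Gaussian vector turns it into a family of independent standard Gaussian vectors $g_i\in\mathbb R^n$. By Jensen's inequality, this can only increase the last expectation.

The matrix $G=[J_ig_i]$ satisfies
$$\mathbb EGG^\top=\sum_iJ_i^2,\qquad\mathbb EG^\top G=\operatorname{diag}(\operatorname{tr}J_i^2),$$
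and the covariance matrix of its entries has norm at most 1. Since $J_i^2\preceq J_i$ and $\Lambda\le n$, (U1) gives $\mathbb E\|G\|\le2\sqrt\Lambda+Cn^{1/4}\log^{3/4}n$. Substitute this into (2), average over $Q|_Y$, and use $\pi\sqrt6<8$. ∎

**Proof of Theorem 2.** Put $x_i=\sqrt nq_i$ and
$$\Delta(x)=x-4\sum_j\omega_j\operatorname{clip}(\langle\theta_j,x\rangle/4)\,\theta_j.$$
The endpoints of Algorithm 1 are $\pm z_i$, where $z_i=(x_i-\Delta(x_i))/4$. The map $\Delta$ is odd and piecewise affine, with Jacobian
$$J(x)=\sum_j\omega_j\mathbf 1\{|\langle\theta_j,x\rangle|>4\}\,\theta_j\theta_j^\top.$$
Thus $0\preceq J\preceq I$, and $\Delta$ is 1-Lipschitz. Define $\Lambda$ as in Lemma 1, using all $n$ columns.

Let $\varphi(t)=\min\{1,10(|t|-3.9)_+\}$, and set
$$f_j=\sum_i\varphi(\langle\theta_j,x_i\rangle),\qquad\tilde f_i=\sum_j\omega_j\varphi(\langle\theta_j,x_i\rangle).$$
Then $\sum_iJ(x_i)\preceq\sum_j\omega_jf_j\theta_j\theta_j^\top$ and $\operatorname{tr}J(x_i)\le\tilde f_i$.

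The law of $\langle\theta_j,x_i\rangle$ depends only on $n$ and tends to that of a standard normal variable $g$. Since $\mathbb P(|g|>3.9)<0.97\cdot10^{-4}$, every $f_j$ and $\tilde f_i$ has mean at most $0.98\cdot10^{-4}n$ for large $n$. By Cauchy–Schwarz, each is a $10n$-Lipschitz function of $Q$. By (U2), each exceeds $\ell=10^{-4}n$ with probability at most $2e^{-cn}$. All of them are at most $n$, so
$$\Lambda\le\ell+n\sum_j\omega_j\mathbf 1\{f_j>\ell\}+n\sum_i\mathbf 1\{\tilde f_i>\ell\}.$$
Hence $\mathbb E\Lambda\le10^{-4}n+4n^2e^{-cn}$, whatever the value of $N$.

Split the columns of $E=[\Delta(x_i)]$ into three groups of size at most $n/2$, and apply Lemma 1 to each. This gives
$$\mathbb E\|E\|\le0.24\sqrt n+o(\sqrt n)\le\sqrt n/4$$
for large $n$. The function $Q\mapsto\|E\|$ is $\sqrt n$-Lipschitz and is unchanged when a column of $Q$ changes sign. By (U2), $\|E\|\le\sqrt n/3$ with probability at least $1-2e^{-cn}$.

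On this event, $[z_i]=(\sqrt nQ-E)/4$ has $s_{\min}\ge\sqrt n/6$. By (1),
$$\text{every }x\in Z\text{ equals }\sum_i\lambda_iz_i\text{ with }|\lambda|\le6.\tag{3}$$
In particular, $\sum_i|\lambda_i|\le6\sqrt n$. ∎

### Supplemental Analysis: All Branching Factors

The next estimate is of a standard type (compare [3]). We include it because we will apply it to a projection of $Z$.

**Lemma 2.** *Let $Z$ be an $n$-dimensional zonotope in $\mathbb R^n$, and let $z_1,\dots,z_b\in Z$ with $b\ge n$. There is a vector $y$ with $\max_i|\langle z_i,y\rangle|\le1$ and*
$$h(y)\ge\sqrt{\frac n{32\log(16b/n)}}.$$

*Proof.* Use Lewis coordinates, let $g$ be a standard Gaussian vector, and put $t^2=2\log(16b/n)$. By (1), $\mathbb P(|\langle z_i,g\rangle|>t\sqrt n)\le n/(16b)$. Šidák's inequality gives
$$\mathbb P\big(\max_i|\langle z_i,g\rangle|\le t\sqrt n\big)\ge(1-n/(16b))^b>e^{-n/8}.$$
The function $h$ is $\sqrt n$-Lipschitz, and $\mathbb Eh(g)=n\sqrt{2/\pi}>3n/4$. Gaussian concentration gives $\mathbb P(h(g)\le n/4)\le e^{-n/8}$. So some $g$ in the first event has $h(g)>n/4$. Take $y=g/(t\sqrt n)$. ∎

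**Proof of Theorem 1.** *Lower bound.* Let $z_1,\dots,z_b\in Z$ have finite loss $\rho$. Then $\rho\ge1$, and the $z_i$ span $\mathbb R^n$. If $b\ge4n/3$, then $\log(16b/n)\le11\log(b/n)$, and Lemma 2 suffices.

Otherwise put $k=b-n$ and $L=b/(4k)>1$. The polytope
$$\Big\{y:\ \sum_i\langle z_i,y\rangle=0,\quad1-L\le\langle z_i,y\rangle\le1\text{ for all }i\Big\}$$
contains $0$. At a vertex $y_0$, at least $n-1$ indices have a tight inequality, so at most $k+1$ do not. If $\nu$ indices satisfy $\langle z_i,y_0\rangle=1-L$, then
$$b=\sum_i(1-\langle z_i,y_0\rangle)\le L(\nu+k+1).$$
Hence $\nu\ge3k-1\ge2k$. Fix a set $\mathcal I$ of exactly $2k$ such indices.

The other $n-k$ endpoints are all orthogonal to some $k$-dimensional subspace $Y$. Apply Lemma 2 to the projection of $Z$ on $Y$ and the projections of the $2k$ endpoints indexed by $\mathcal I$. This gives $y_1\in Y$ with $h(y_1)\ge\sqrt k/11$ and $|\langle z_i,y_1\rangle|\le1$ for $i\in\mathcal I$.

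Now $\langle z_i,y_0\pm Ly_1\rangle\le1$ for every $i$, so $h(y_0\pm Ly_1)\le\rho$. Since $h$ is a norm,
$$\rho\ge Lh(y_1)\ge\frac b{44\sqrt k}\ge\frac1{44}\sqrt{\frac n{\log(b/n)}}.$$
The last step uses $\log(b/n)\ge k/b$.

*Upper bound for $b=n+k\le2n$.* There are $z_1,\dots,z_n\in Z$ satisfying (3) with an absolute constant in place of 6. For $n<n_0$, an orthonormal basis works by (1).

Partition the indices into $k$ nonempty groups $\mathcal I$ of size at most $2n/k$. For each group, add the endpoint
$$\bar z_{\mathcal I}=-|\mathcal I|^{-1}\sum_{i\in\mathcal I}z_i\in Z.$$
The convex hull of the $n+k$ endpoints contains $0$. Given $x=\sum_i\lambda_iz_i\in Z$, put $m_{\mathcal I}=\max_{i\in\mathcal I}|\lambda_i|$. Then
$$x=\sum_{\mathcal I}\Big(\sum_{i\in\mathcal I}(\lambda_i+m_{\mathcal I})z_i+|\mathcal I|m_{\mathcal I}\bar z_{\mathcal I}\Big).$$
The coefficients are nonnegative, and their sum is at most $3\sum_{\mathcal I}|\mathcal I|m_{\mathcal I}\le6n|\lambda|/\sqrt k$. So $\rho_b\le Cn/\sqrt k$. This is the claimed bound because $\log(b/n)\le k/n$.

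*Upper bound for $b>2n$.* If $n\le2$, or if $b/n$ is at most a fixed constant, use $\rho_b\le\rho_{2n}$. Otherwise take
$$s^2=\min\{n,\log(b/n)/(4C_3)\}$$
in (U3). There are at most $Cne^{2C_3s^2}\le C\sqrt{nb}\le b$ points of $Z$ that meet every half-space $\{z:\langle z,y\rangle\ge C_1s\,h(y)/\sqrt n\}$. Their loss is at most $\sqrt n/(C_1s)$. ∎

### Supplemental Analysis: Spectral Branches

**Proof of Theorem 3.** The coordinates of $\mathcal C\mathbf u$ in the basis $(\sigma_i\mathbf v_i)$ are $\langle\mathbf w_i,\mathbf u\rangle$. The loss is therefore
$$\max_{\mathbf u\in[-1,1]^N}\sum_i|\langle\mathbf w_i,\mathbf u\rangle|=\max_{\epsilon\in\{\pm1\}^n}\Big\|\sum_i\epsilon_i\mathbf w_i\Big\|_1.$$
The $\mathbf w_i$ are orthonormal, so this is at most $\sqrt{nN}$.

The numbers $\ell_j=\sum_i\mathbf w_{ij}^2$ lie in $[0,1]$ and sum to $n$. Averaging over $\epsilon$ and using the sharp Khintchine inequality, the loss is at least $\sum_j\sqrt{\ell_j/2}\ge n/\sqrt2$.

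For the second claim, let $p=N-n$, and let $\Sigma$ be diagonal with distinct positive entries. Take
$$\mathcal C=\Sigma\Big[\,I-\tfrac1n\mathbf 1_n\mathbf 1_n^\top,\ \ \tfrac1{\sqrt{np}}\mathbf 1_n\mathbf 1_p^\top\Big].$$
This is the controllability matrix of a system with $H=1$ and $m=N$. It also arises from the time-varying single-input system $x_j=x_{j-1}+\mathbf c_ju_j$.

Since $\mathcal C\mathcal C^\top=\Sigma^2$, the Gramian's axes are the coordinate axes. Apply $\Sigma^{-1}$, which preserves them. Then $h(\mathbf e_i-\mathbf e_l)=2$ for $i\ne l$, so $t\mathbf e_i\in Z$ implies $|t|\le2$. Every endpoint $z$ on an axis thus has $\langle z,\mathbf 1_n\rangle\le2$, while $h(\mathbf 1_n)=\sqrt{np}$. ∎

### Supplemental Analysis: General Convex Bodies

Choose coordinates in which the least enclosing ellipsoid of $K$ is $\sqrt nB$. Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\gamma_n$ be the standard Gaussian measure.

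**Lemma 3.** *For $0<\delta<1/2$, there is a positive definite $T$ such that $\gamma_n$ conditioned on $T^{-1}K$ has covariance $(1-\delta)I$, and*
$$\operatorname{tr}T^2\le2n,\qquad\det T\ge(c^{1/\delta}/v)^n.$$

*Proof.* Maximize $f(T)=(\det T)^\delta\gamma_n(T^{-1}K)$ over $T\succ0$. If $T$ has eigenvalues $t_i$, then $K\subseteq\sqrt nB$ implies
$$f(T)\le\prod_it_i^\delta\min\{1,\sqrt n/t_i\}.$$
Each factor is bounded and tends to zero as $t_i\to0$ or $t_i\to\infty$. So a maximizer exists.

With $P=T^{-2}$, up to an additive constant,
$$\log f=\frac{1-\delta}2\log\det P+\log\int_Ke^{-x^\top Px/2}\,dx.$$
The gradient in $P$ vanishes at the maximizer. So the probability measure on $K$ with density proportional to $e^{-x^\top Px/2}$ has covariance $(1-\delta)T^2$. This proves the covariance claim, and it gives $(1-\delta)\operatorname{tr}T^2\le n$.

Write the ellipsoid of (U4) as $T_0(\sqrt nB)$ with $T_0\succ0$. Then $\det T_0=v^{-n}$, and
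$$\gamma_n(T_0^{-1}K)\ge(2\pi e)^{-n/2}\operatorname{vol}(T_0^{-1}K\cap\sqrt nB)\ge c^n.$$
Thus $(\det T)^\delta\ge f(T)\ge f(T_0)\ge v^{-\delta n}c^n$. ∎

**Lemma 4.** *There is an absolute constant $\delta\in(0,1/2)$ with the following property for all large $n$ and $r=\lfloor n/2\rfloor$. Let $\gamma_n$ conditioned on a symmetric convex body $K'$ have covariance $(1-\delta)I$. Let $A$ be an $r\times n$ matrix with orthonormal rows. Then there are $Q\in O(r)$ and $E\in\mathbb R^{n\times n}$ with $\|E\|\le\sqrt n/512$ such that all columns of*
$$\begin{pmatrix}\sqrt rQA\\0\end{pmatrix}-E$$
*lie in $\delta^{-1}K'$.*

*Proof.* We fix $\delta$ at the end. No constant below depends on it.

Let $S:\mathbb R^n\to K'$ be the map in (U5). The Gaussian Poincaré inequality gives
$$(1-\delta)I\preceq\int(\nabla S)^2\,d\gamma_n\preceq\int\nabla S\,d\gamma_n.\tag{4}$$

Let $a_i$ be the columns of $A$, so that $|a_i|\le1$. Let $\Pi$ be the projection on $\mathbb R^r$, and let $\xi_i$ be a centered Gaussian vector with covariance $\Sigma_i=I-\delta^2|a_i|^2\Pi\succeq\frac34I$. Define
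$$\Delta_i(x)=x-\delta^{-1}\mathbb ES(\delta x+\xi_i).$$
This map is smooth and odd, and $x-\Delta_i(x)\in\delta^{-1}K'$. Its Jacobian is
$$J_i(x)=I-\mathbb E\nabla S(\delta x+\xi_i),\qquad0\preceq J_i\preceq I.$$

We need two Lipschitz bounds.

- For a unit vector $y$, the function $\langle y,J_i(x)y\rangle$ is $\delta$-Lipschitz. It is the mean of a $[0,1]$-valued function of $\delta x+\xi_i$, and the laws of $\delta x+\xi_i$ and $\delta x'+\xi_i$ differ by at most $\delta|x-x'|$ in total variation.
- The function $\operatorname{tr}J_i(x)$ is $2\delta\sqrt n$-Lipschitz. By Gaussian integration by parts, it equals $n-\mathbb E\langle S(\delta x+\xi_i),\Sigma_i^{-1}\xi_i\rangle$, and $\mathbb E|\Sigma_i^{-1}\xi_i|\le2\sqrt n$.

Let $Q$ be uniform on $O(r)$, and put $x_i=\sqrt rQa_i$. If $g$ is an independent standard Gaussian vector in $\mathbb R^r$, then $\delta|a_i|g+\xi_i$ has law $\gamma_n$. So (4) gives $\mathbb EJ_i(|a_i|g)\preceq\delta I$. The vector $x_i$ has the law of $\sqrt r|a_i|g/|g|$, and $\mathbb E\big||g|-\sqrt r\big|\le2$. The first Lipschitz bound therefore gives
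$$\mathbb EJ_i(x_i)\preceq3\delta I.$$

Consider the variables $\operatorname{tr}J_i(x_i)$ for $i\le n$, together with the variables $\sum_i\langle y,J_i(x_i)y\rangle$ for $y$ in a $\frac14$-net of the unit sphere of size at most $9^n$. Each has mean at most $3\delta n$. Each is $2\delta\sqrt{nr}$-Lipschitz in $Q$, by the two bounds above and the inequality
$$\sum_i|(Q-Q')a_i|\le\sqrt n\|Q-Q'\|_F.$$
By (U2), each has subgaussian fluctuations of scale $C\delta\sqrt n$. Their expected maximum is therefore at most $C\delta n$. The net determines $\|\sum_iJ_i(x_i)\|$ within a factor 2, so $\mathbb E\Lambda\le C\delta n$.

Split the columns of $E=[\Delta_i(x_i)]$ into five groups of size at most $r/2$. Lemma 1 gives
$$\mathbb E\|E\|\le C\sqrt{\delta n}+Cn^{1/4}\log^{3/4}n.$$
This is at most $\sqrt n/512$ for a small absolute $\delta$ and all large $n$. ∎

**Proof of Theorem 4.** *Upper bound.* An Auerbach basis has loss at most $n$, so we may assume that $n$ is large. Take $\delta$ and $r$ from Lemma 4, and $T$ from Lemma 3. Rotate so that $T$ is diagonal with entries $t_1\ge\dots\ge t_n$. Write $T=\operatorname{diag}(T_1,T_2)$ with $T_1$ of size $r$, and put $\tau=t_r$.

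The trace bound gives $\tau\le3$ and, by the arithmetic–geometric mean inequality, $\det T_1\le(2n/r)^{r/2}\le2^n$. Since $\det T_2\le\tau^{n-r}$ and $n-r\ge n/2$, the determinant bound gives
$$\tau\ge c/v^2.\tag{5}$$

The entries of $T_2$ may be very small, so we cover those directions with contact points. By John's theorem, $I=\sum_jp_jp_j^\top$, where each $p_j$ is a multiple of a point of $\partial K\cap\partial(\sqrt nB)$. Apply (U6) to these vectors and their last $n-r$ coordinates. Let $W$ be the $n\times n$ matrix whose columns $w_i$ are the selected vectors $\sqrt{ns_j}\,p_j$, padded with zeros.

Split $W$ into its first $r$ rows $W_1$ and its remaining rows $W_2$. Since $n-r\le9n/16$,
$$\|W\|\le2\sqrt n,\qquad W_2W_2^\top\succeq\frac n{16}I,\qquad\sum_i\|w_i\|_K^2=\frac1n\operatorname{tr}WW^\top\le4n.$$

Let the rows of $A$ be an orthonormal basis of $\ker W_2$, which has dimension $r$. Apply Lemma 4 with $K'=T^{-1}K$. With $\eta=1/32$, define
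$$X=\eta\tau W+T\left(\begin{pmatrix}\sqrt rQA\\0\end{pmatrix}-E\right).$$
Its columns satisfy $\|X_i\|_K\le\eta\tau\|w_i\|_K+1/\delta$, so $\sum_i\|X_i\|_K^2\le Cn$. Moreover,
$$\begin{pmatrix}T_1&0\\0&\eta\tau I\end{pmatrix}^{-1}X=\begin{pmatrix}\sqrt rQA\\W_2\end{pmatrix}+\begin{pmatrix}\eta\tau T_1^{-1}W_1\\0\end{pmatrix}-\begin{pmatrix}I&0\\0&T_2/(\eta\tau)\end{pmatrix}E.$$
The first matrix on the right has orthogonal row blocks, so its least singular value is at least $\sqrt n/4$. The other two terms have norms at most $2\eta\sqrt n=\sqrt n/16$ and $\|E\|/\eta\le\sqrt n/16$. Hence
$$s_{\min}(X)\ge\eta\tau\sqrt n/8=\tau\sqrt n/256.$$

Every $x\in K\subseteq\sqrt nB$ is therefore $\sum_i\lambda_iX_i$ with $|\lambda|\le256/\tau$. Put $z_i=X_i/\|X_i\|_K\in K$. By Cauchy–Schwarz and (5), the coefficients of $x$ in the basis $(z_i)$ have absolute sum
$$\sum_i|\lambda_i|\,\|X_i\|_K\le C\sqrt n/\tau\le Cv^2\sqrt n.$$

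*Lower bound.* Suppose that $2n$ points of $K$ have finite loss $\rho$. Their convex hull is covered by at most $\binom{2n}n$ simplices, each spanned by $0$ and $n$ of the points. By Hadamard's inequality, its volume is at most $4^nn^{n/2}/n!\le(4e/\sqrt n)^n$. Since $[-1,1]^n\subseteq\sqrt nB$, we have $\operatorname{vol}K\ge(2/v)^n$. Comparing volumes gives $\rho\ge\sqrt n/(2ev)$. ∎

### Supplemental Analysis: Value

**Proof of Theorem 5.** We begin with (b). Fix $x$, $t$ and $\mathbf u\in[-1/\rho,1/\rho]^N$, and put $\bar x=F^H(x,0)$. By the definition of loss, $\mathcal C(x)\mathbf u=\sum_i\pi_i\mathcal C(x)\mathbf u^i$ for some probability vector $\pi$. Under $\pi$, the endpoints have total variance at most $\bar r^2$. Jensen's inequality for $\Phi_t+\kappa|\cdot|^2/2$ gives
$$\Phi_t(\bar x+\mathcal C(x)\mathbf u)\le\sum_i\pi_i\Phi_t(\bar x+\mathcal C(x)\mathbf u^i)+\kappa\bar r^2/2.$$
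Passing to the true dynamics on both sides,
$$\Phi_t(F^H(x,\mathbf u))\le\max_i\Phi_t(F^H(x,\mathbf u^i))+2L\varepsilon+\kappa\bar r^2/2.$$
Choosing the maximizing branch at stage $t$ thus loses at most $\beta^t(2L\varepsilon+\kappa\bar r^2/2)$. Summing over $t$ proves (b).

In (a), each $\Phi_t$ is convex by backward induction. The same argument applies with $\varepsilon=\kappa=0$ and needs no Lipschitz bound.

For the equality, choose $y\ne0$ with $h(y)=\rho\max_i\langle z_i,y\rangle$, and set
$$R(x)=\langle y,x-\beta\mathsf Ax\rangle,\qquad D(x)=\beta\langle y,\mathsf Ax\rangle.$$
If the $t$-th branch uses input $\mathbf u_t$, the return telescopes to
$$\beta\langle y,\mathsf Ax_0\rangle+\sum_{t=1}^d\beta^t\langle y,\mathcal C\mathbf u_t\rangle.$$
The first term is $V_0$. Each inner product in the sum has maximum $h(y)>0$ over the box, and maximum $h(y)/\rho$ over $\mathcal B$. ∎

### Supplemental Analysis: Utilities

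**(U1) Gaussian matrices** [14, Corollary 2.2 and Lemma 2.5]. Let $G$ be a centered jointly Gaussian matrix with at most $n\ge2$ rows and columns. Put $\sigma^2=\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\}$. If the covariance matrix of its entries has norm at most 1, then
$$\mathbb E\|G\|\le2\sigma+C\sqrt\sigma\log^{3/4}n.$$

**(U2) Concentration on the orthogonal group** [18, Chapter 5]. Let $r\ge3$. If $f:O(r)\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm and has the same mean on both connected components, then
$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-crt^2/L^2}.$$
The condition on the means holds for any sum of functions of single vectors $Qa$, because $Qa$ is uniform on a sphere under either component.

**(U3) Sampling a zonotope** [3, Corollary 2.6]. There are absolute $C_1,C_2,C_3>0$ such that every full-dimensional zonotope $Z\subset\mathbb R^n$, $n\ge3$, carries a random point $z$ with
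$$\mathbb P\big(\langle z,y\rangle\ge C_1s\,h(y)/\sqrt n\big)\ge C_2e^{-C_3s^2}$$
for all $y$ and all $0\le s\le\sqrt n$. Also, by the $\varepsilon$-net theorem [19], the support of any probability measure on $\mathbb R^n$ contains a set of at most $Cn/\varepsilon^2$ points that meets every closed half-space of measure at least $\varepsilon$.

**(U4) Milman's ellipsoid** [20, Chapter 7]. Every symmetric convex body $K\subset\mathbb R^n$ has a centered ellipsoid $\mathcal M$ with $\operatorname{vol}\mathcal M=\operatorname{vol}K$ and $\operatorname{vol}(K\cap\mathcal M)\ge c^n\operatorname{vol}K$.

**(U5) Caffarelli's contraction theorem** [21]. The Brenier map $S$ from $\gamma_n$ to $\gamma_n$ conditioned on a convex body is the gradient of a convex function and is 1-Lipschitz. Thus $\nabla S$ is symmetric with $0\preceq\nabla S\preceq I$ almost everywhere. If the body is symmetric, then $S$ is odd by uniqueness.

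**(U6) Dual set spectral sparsification** [22]. Suppose that $\sum_jp_jp_j^\top=I_n$ and $\sum_j\tilde p_j\tilde p_j^\top=I_k$ over the same finite index set, with $k<n$. There are weights $s_j\ge0$, at most $n$ of them nonzero, such that
$$\sum_js_jp_jp_j^\top\preceq4I_n,\qquad\sum_js_j\tilde p_j\tilde p_j^\top\succeq\big(1-\sqrt{k/n}\big)^2I_k.$$
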